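# COMPLEXITY BOUNDS INDEPENDENT OF THE TRANSFER OPERATORS FOR SPLIT COMMON FIXED POINT PROBLEMS WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

*We consider the split common fixed point problem with multiple output sets for $m$ operators in real Hilbert spaces. We count rounds, in each of which all $m$ operators are evaluated once in parallel. Computations with the known linear transfer operators are not counted. Let $R$ bound the distance from the starting point to a solution, in the domain and in every output space, and put $K=R/\varepsilon$. For arbitrary transfer operators, our algorithms make all residuals at most $\varepsilon$ in $O(K\sqrt{\log m})$ rounds for metric projections, $O(K^3\log m)$ rounds for nonexpansive operators, and $O(mK^2/(1-\varrho)^2)$ rounds for $\varrho$-demicontractive operators. In the worst case, even among randomized methods, the last bound is optimal up to a constant. The first two are optimal up to their logarithmic factors when $m\ge K$ and $m\ge K^{11}$, respectively. For the first two classes we also prove bounds independent of $m$.*

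**Keywords:** split common fixed point, multiple output sets, self-adaptive algorithm, demicontractive operator, oracle complexity.

**MSC2020:** 47H09, 47H10, 47J25, 90C60.

## 1. Introduction

Let $H=H_1,H_2,\dots,H_m$ be real Hilbert spaces, where $m\ge2$. Let $A_k:H\to H_k$ be bounded linear operators with $A_1=I$, called the transfer operators, and let $S_k:H_k\to H_k$ be nonlinear operators. The split common fixed point problem with multiple output sets is to

$$\text{find } u\in H \text{ such that } A_ku\in \operatorname{Fix}(S_k),\quad k=1,\dots,m. \tag{1}$$

A transfer operator may be repeated, so several operators may act in one space. We measure accuracy by

$$\Gamma(u)=\max_k\|A_ku-S_kA_ku\|,$$

and we take the starting point to be $0$, which a translation always allows.

For $m=2$, problem (1) goes back to Censor and Elfving [5] for metric projections and to Censor and Segal [6] for directed operators. Multiple output sets were treated for projections in [13], for nonexpansive operators in [14], and for quasinonexpansive operators in [16]. Further variants appear in [4]. Sun, Jin and Yin [17] extended the theory to demicontractive operators. Like the method of López et al. [10], their algorithms use step sizes that do not involve the norms $\|A_k\|$.

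These norms nevertheless govern the number of iterations. For example, let $H=\mathbb R^2$ and $S_1=I$. Let $A_2u$ and $A_3u$ be $u(1)\pm Lu(2)$ with $L\ge1$, and let $S_2=S_3$ be the projection onto $\{1\}$. The solution $(1,0)$ and all its images have norm $1$. Along Algorithm 3.1 of [17], the numbers $1-A_2u$ and $1-A_3u$ stay nonnegative, and each step removes at most the fraction $2/(1+L^2)$ of their sum. Reaching $\Gamma\le1/2$ therefore takes at least order $L^2$ iterations.

We ask whether the transfer operators can also be removed from the iteration count, and at what price. Our only quantitative assumption is that

$$\text{problem (1) has a solution } u^* \text{ with } \|A_ku^*\|\le R \text{ for all } k. \tag{2}$$

Put $K=R/\varepsilon$. A *round* is one parallel evaluation of all the $S_k$, as in one iteration of the algorithms in [17]. The $A_k$ are known, and convex subproblems involving only them are not charged. Their arithmetic cost may still depend on the $A_k$.

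Standard methods run in the norm $(\sum_k\|A_ku\|^2)^{1/2}$ need $O(mK^2)$ rounds for fixed $\varrho$, or $O(\sqrt m\,K)$ rounds for projections. They exchange the norms for a power of $m$. We determine for which of the three usual classes this exchange is necessary. For large $K$, the worst-case number of rounds needed to reach $\Gamma\le\varepsilon$ satisfies the following bounds.

| Operators $S_k$ | Upper bound | Lower bound |
|---|---|---|
| metric projections | $O(K\sqrt{\log m})$ | $\Omega(K)$ if $m\ge K$ |
| nonexpansive | $O(K^3\log m)$ | $\Omega(K^3)$ if $m\ge K^{11}$ |
| $\varrho$-demicontractive | $O(mK^2/(1-\varrho)^2)$ | $\Omega(mK^2/(1-\varrho)^2)$ |

Thus the passage from nonexpansive to demicontractive operators, which changes little in convergence theorems, forces a linear dependence on $m$. For nonexpansive operators the count even stays bounded as $m\to\infty$. The exponent $3$ should be compared with the optimal exponent $1$ for a single nonexpansive operator [9, 12]. To our knowledge, earlier complexity results for many components, such as [3, 20], concern convex functions measured in one common norm.

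Our algorithms combine the shrinking projection method [18] with multiplicative weights. Coupling weights with squared norms was suggested by Sherman's regularizer [15], and comparing the growth of an energy with that of the total weight is in the spirit of Ene and Vladu [7]. We also use Lan's acceleration of level methods [8] and Blackwell's approachability argument [1]. The lower bounds use the hidden chain technique of [11, 20]. Their main new ingredient is a family of nonexpansive operators that imposes a nonconvex condition on approximate solutions and stays hidden for order $K^3$ rounds.

## 2. Preliminaries

We write $[q]=\{1,\dots,q\}$, $a_+=\max\{a,0\}$ and $\Lambda=\log_2(2m)$. The $i$th coordinate of a vector $v$ is $v(i)$, and $e_i$ is a standard basis vector. In any Hilbert space, $\Pi$ is the projection onto the closed unit ball, and $\hat v=\Pi v$. At most $\delta^{-2}$ coordinates of $\hat v$ exceed $\delta$ in modulus. Throughout, $K\ge1$.

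**Definition 2.1.** An operator $S$ on a Hilbert space is

(i) *nonexpansive* if $\|Sy-Sz\|\le\|y-z\|$ for all $y,z$;

(ii) *$\varrho$-demicontractive*, where $0\le\varrho<1$, if

$$\langle y-Sy,y-z\rangle\ge\frac{1-\varrho}{2}\|y-Sy\|^2\quad\text{for all } y \text{ and all } z\in\operatorname{Fix}(S). \tag{3}$$

For $\varrho=0$, inequality (3) says that $\|Sy-z\|\le\|y-z\|$, and $S$ is called *quasinonexpansive*. We call $I-S$ *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$ imply $Sy=y$.

**Definition 2.2.** A *method* knows the spaces, the $A_k$, $R$, $\varepsilon$ and the class of the $S_k$. In each round it chooses an arbitrary *query* $y=(y_k)\in\prod_kH_k$ and receives the *answer* $(S_ky_k)_k$. Its queries and its final output $u$ may depend on earlier answers and on a random seed.

Let $\mathcal N(m,K)$ be the least $n$ with the following property. For every choice of spaces and transfer operators, some method with $n$ rounds achieves $\Gamma(u)\le\varepsilon$ with probability at least $2/3$ on every problem of the class satisfying (2). We write $\mathcal N_{\rm pr}$, $\mathcal N_{\rm ne}$ and $\mathcal N_\varrho$ for metric projections onto closed convex sets, nonexpansive operators and $\varrho$-demicontractive operators.

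By scaling, these numbers depend on $R$ and $\varepsilon$ only through $K$. They are nondecreasing in $m$, since we may add pairs $A_k=S_k=I$.

**Lemma 2.1** (Kirszbraun–Valentine [19])**.** *A nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

**Lemma 2.2** ([9])**.** *Let $S$ be nonexpansive, let $Sz=z$, and let $x_{j+1}=\frac1{j+2}x_0+\frac{j+1}{j+2}Sx_j$. Then*

$$\|x_j-z\|\le\|x_0-z\|,\qquad \|x_j-Sx_j\|\le\frac{2\|x_0-z\|}{j+1}.$$

The next estimate is a Hilbert space form of a classical fact, see [2].

**Lemma 2.3.** *Let $S$ be nonexpansive and let $\bar v$ be the mean of $v_1,\dots,v_n$. If $\frac1n\sum_t\|v_t-Sv_t\|^2\le\eta^2$ and $\frac1n\sum_t\|v_t\|^2\le B^2$, then $\|\bar v-S\bar v\|^2\le\eta^2+2\eta B$.*

*Proof.* We have

$$\|\bar v-S\bar v\|^2=\frac1n\sum_t\big(\|v_t-S\bar v\|^2-\|v_t-\bar v\|^2\big).$$

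Insert $\|v_t-S\bar v\|\le\|v_t-Sv_t\|+\|v_t-\bar v\|$. Then use the Cauchy–Schwarz inequality and $\frac1n\sum_t\|v_t-\bar v\|^2\le B^2$. □

We use the hidden chain argument in the following form.

**Lemma 2.4.** *Fix the spaces and the transfer operators, and let the $S_k$ depend on independent, finitely valued random variables $\zeta_1,\dots,\zeta_p$. Suppose that for every query $y$ and every $l\in[p]$ an event "$y$ finds $\zeta_l$" is given, such that:*

*(a) its probability conditional on $\zeta_1,\dots,\zeta_{l-1}$ is at most $1/(2p^2)$;*

*(b) for each $t$ there is a function $\Phi_t$ such that the answer to $y$ is $\Phi_t(y,\zeta_1,\dots,\zeta_t)$ whenever $y$ finds none of $\zeta_t,\dots,\zeta_p$;*

*(c) if $\Gamma(u)\le\varepsilon$, then $(A_ku)_k$ finds $\zeta_p$.*

*Then every method with fewer than $p$ rounds succeeds with probability at most $1/2$.*

*Proof.* Fix the seed, and assume without loss of generality that there are $p-1$ rounds. Consider the auxiliary run in which round $t$ is answered by $\Phi_t$. Denote its queries by $y^1,\dots,y^{p-1}$, and put $y^p=(A_ku)_k$ for its output $u$.

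Each $y^t$ depends only on $\zeta_1,\dots,\zeta_{t-1}$. By (a), the probability that some $y^t$ finds some $\zeta_l$ with $l\ge t$ is at most $1/2$. Outside this event the true run equals the auxiliary run, by (b) and induction, and it fails by (c). □

## 3. Main results

We assume (2) throughout. For $\varrho$-demicontractive operators, an evaluation of $S_k$ at $y$ determines the closed convex set

$$D_k(y)=\Big\{u\in H:\ \langle y-S_ky,\,y-A_ku\rangle\ge\frac{1-\varrho}2\|y-S_ky\|^2\Big\}.$$

By (3), it contains $u^*$. For nonexpansive operators, including projections, we take $\varrho=0$.

The following scheme follows a decreasing sequence of convex sets while moving little in every output space.

**Algorithm 3.1.** *Put $C_0=\{u:\|A_ku\|\le R \text{ for all } k\}$, $u_0=0$ and $w_{k,0}=1$. For $n=0,1,\dots$:*

1. *Receive a nonempty closed convex set $C_{n+1}\subset C_n$.*
2. *Let $u_{n+1}$ minimize $\sum_kw_{k,n}\|A_ku\|^2$ over $C_{n+1}$.*
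3. *Put $d_{k,n+1}=\|A_k(u_{n+1}-u_n)\|$ and $w_{k,n+1}=w_{k,n}\big(1+d_{k,n+1}^2/(4R^2)\big)$.*

Since $A_1=I$, Step 2 is a projection in an equivalent Hilbert norm, so it is well defined.

**Theorem 3.1.** *The sequence $\{u_n\}$ of Algorithm 3.1 converges strongly, and*

$$\max_k\sum_{n\ge1}d_{k,n}^2\le4R^2\Lambda,\qquad \sum_k\sum_{n\ge1}d_{k,n}^2\le4mR^2. \tag{4}$$

*Proof.* Put $w_{k,-1}=1$, and let

$$W_n=\sum_kw_{k,n},\qquad E_n=\sum_kw_{k,n-1}\|A_ku_n\|^2.$$

Since $d_{k,n}\le2R$, we have $w_{k,n-1}\le w_{k,n}\le2w_{k,n-1}$. If $l>n$, then $u_l\in C_n$, and the projection inequality gives

$$E_l\ge\sum_kw_{k,n-1}\|A_ku_l\|^2\ge E_n+\sum_kw_{k,n-1}\|A_k(u_l-u_n)\|^2. \tag{5}$$

In particular,

$$E_{n+1}-E_n\ge\frac12\sum_kw_{k,n}d_{k,n+1}^2=2R^2(W_{n+1}-W_n).$$

Hence $2R^2(W_n-m)\le E_n\le R^2W_n$, which gives $W_n\le2m$.

It follows that $\prod_n\big(1+d_{k,n}^2/(4R^2)\big)\le2m$ for every $k$. Since $x\le\log_2(1+x)$ on $[0,1]$, this proves the first bound. The second follows from $\sum_kd_{k,n+1}^2\le4R^2(W_{n+1}-W_n)$.

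Finally, $\{E_n\}$ is nondecreasing and bounded, and (5) gives $\|u_l-u_n\|^2\le E_l-E_n$. Thus $\{u_n\}$ is a Cauchy sequence. □

**Remark 3.1.** No deterministic rule for choosing $u_n\in C_n$ avoids the logarithm in (4). Let $R=1$, and let the coordinates of $H$ be indexed by binary words of length $p$. For each word $\sigma$, put $A_\sigma e_\sigma=0$, and put $A_\sigma e_\pi=e_t\in\mathbb R^p$ if $\pi$ first differs from $\sigma$ at position $t$. Together with $I$, this gives $m=2^p+1$ operators.

Let $C_n$ consist of the probability vectors supported on words with a given prefix of length $n-1$. Extend the prefix by a letter carrying at most half the mass of $u_n$. For the resulting word $\sigma$, the $n$th coordinate of $A_\sigma u_n$ is at least $1/2$ and that of $A_\sigma u_{n+1}$ is $0$. The squared steps therefore sum to at least $p/4$.

We now supply the sets $C_n$ in three ways.

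**Algorithm 3.2.** *Run Algorithm 3.1 with $C_{n+1}=C_n\cap\bigcap_kD_k(A_ku_n)$.*

**Theorem 3.2.** *If the $S_k$ are $\varrho$-demicontractive, then Algorithm 3.2 satisfies*

$$\max_k\sum_{n\ge0}\|A_ku_n-S_kA_ku_n\|^2\le\frac{16R^2\Lambda}{(1-\varrho)^2},\qquad \sum_{n\ge0}\Gamma(u_n)^2\le\frac{16mR^2}{(1-\varrho)^2}.$$

*In particular, $\mathcal N_\varrho(m,K)\le\lceil16mK^2/(1-\varrho)^2\rceil$. If every $I-S_k$ is demiclosed at zero, then $\{u_n\}$ converges strongly to a solution of (1).*

*Proof.* Since $u_{n+1}\in D_k(A_ku_n)$, the Cauchy–Schwarz inequality gives

$$\|A_ku_n-S_kA_ku_n\|\le \frac{2d_{k,n+1}}{1-\varrho}.$$

Both estimates now follow from (4). Returning the best evaluated iterate gives the bound on $\mathcal N_\varrho$. The residuals tend to zero, so under demiclosedness the strong limit from Theorem 3.1 solves (1). □

**Algorithm 3.3.** *Put $z_0=0$. For $n=0,1,\dots$:*

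1. *Put $\alpha_n=2/(n+2)$ and $x_n=(1-\alpha_n)z_n+\alpha_nu_n$.*
2. *Put $C_{n+1}=C_n\cap\bigcap_kD_k(A_kx_n)$, and obtain $u_{n+1}$ from Algorithm 3.1.*
3. *Put $z_{n+1}=(1-\alpha_n)z_n+\alpha_nu_{n+1}$.*

**Theorem 3.3.** *If the $S_k$ are metric projections, then Algorithm 3.3 satisfies $\Gamma(z_n)\le4R\sqrt\Lambda/n$ for $n\ge1$. In particular, $\mathcal N_{\rm pr}(m,K)\le\lceil4K\sqrt\Lambda\rceil$.*

*Proof.* Fix $k$. The function $f(y)=\frac12\|y-S_ky\|^2$ is convex and has the $1$-Lipschitz gradient $I-S_k$. Let $\ell$ be its linearization at $A_kx_n$. The condition $u_{n+1}\in D_k(A_kx_n)$ says exactly that $\ell(A_ku_{n+1})\le0$. Since $z_{n+1}-x_n=\alpha_n(u_{n+1}-u_n)$, we obtain

$$f(A_kz_{n+1})\le\ell(A_kz_{n+1})+\frac{\alpha_n^2}2d_{k,n+1}^2\le(1-\alpha_n)f(A_kz_n)+\frac{\alpha_n^2}2d_{k,n+1}^2.$$

Multiplying by $(n+1)(n+2)$ and summing gives

$$n(n+1)f(A_kz_n)\le2\sum_td_{k,t}^2\le8R^2\Lambda,$$

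which proves the claim. □

**Algorithm 3.4.** *Put $J=\lceil6K\rceil$ and $N=\lceil64K^2\Lambda\rceil$. For $n=0,\dots,N-1$:*

1. *For every $k$, start from $x_{k,0}=A_ku_n$ and use the recursion $x_{k,j+1}=\frac1{j+2}x_{k,0}+\frac{j+1}{j+2}S_kx_{k,j}$. Evaluate $S_k$ at $x_{k,0},\dots,x_{k,J-1}$, which takes $J$ rounds.*
2. *Put $C_{n+1}=C_n\cap\bigcap_k\bigcap_{j<J}D_k(x_{k,j})$, and obtain $u_{n+1}$ from Algorithm 3.1.*

*Return $\bar u=\frac1N\sum_{n=1}^Nu_n$.*

**Theorem 3.4.** *If the $S_k$ are nonexpansive, then Algorithm 3.4 satisfies $\Gamma(\bar u)\le\varepsilon$. In particular, $\mathcal N_{\rm ne}(m,K)\le\lceil6K\rceil\lceil64K^2\Lambda\rceil$.*

*Proof.* Fix $k$. In iteration $n$, write $v_{n+1}=x_{k,J-1}$ and $z=A_ku_{n+1}$. By Step 2,

$$\|S_kx_{k,j}-z\|\le\|x_{k,j}-z\|\qquad(j<J).$$

By Lemma 2.1, some nonexpansive operator agrees with $S_k$ at these points and fixes $z$. Applying Lemma 2.2 to that operator gives

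$$\|v_{n+1}-A_ku_{n+1}\|\le d_{k,n+1},\qquad\|v_{n+1}-S_kv_{n+1}\|\le 2d_{k,n+1}/J.$$

By (4), $\frac1N\sum_{n=1}^Nd_{k,n}^2\le\varepsilon^2/16$. Hence the mean $\bar v$ of $v_1,\dots,v_N$ satisfies $\|\bar v-A_k\bar u\|\le\varepsilon/4$. Moreover, Lemma 2.3 applies with $\eta=\varepsilon^2/(12R)$ and $B=5R/4$, and gives $\|\bar v-S_k\bar v\|\le\varepsilon/2$. Since $I-S_k$ is $2$-Lipschitz, the claim follows. □

We next show that the exponent $3$ cannot be improved. The proof uses a chain of hidden coordinates that can be uncovered only one per round. Convex constraints allow the values of these coordinates to fade by order $\varepsilon$ per link, which limits the chain to order $K$ links.

We therefore add nonexpansive *gates* that forbid the values from passing through $1/2$. A gate would betray its hidden coordinate, so every wrong coordinate receives an imitation of it. An imitation increases squared distances to its fixed point by $O(\varepsilon^3)$. A second chain compensates for this increase, and that chain can have order $K^3$ links.

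**Theorem 3.5.** *Let $K\ge280$. Then*

$$\mathcal N_{\rm ne}(m,K)\ge\lfloor(K/112)^3\rfloor\quad\text{if } m\ge K^{11},\qquad \mathcal N_{\rm pr}(m,K)\ge\lfloor K/8\rfloor\quad\text{if } m\ge K.$$

*Proof.* Take $R=2$ and $\varepsilon=2/K$. Put $\lambda=7\varepsilon\le1/20$ and $p=\lfloor(8\lambda)^{-3}\rfloor=\lfloor(K/112)^3\rfloor$.

*Step 1: a planar map.* For $s\in\mathbb R$, put

$$\phi(s)=4\lambda(5\lambda-s)_+,\qquad g(s)=s+2\phi(s).$$

The function $g$ is nonexpansive. If $r=5\lambda-s>0$, then $s+\phi(s)\le5\lambda-4r/5$, and so

$$g(s)^2-s^2=4\phi(s)\big(s+\phi(s)\big)\le16\lambda r(5\lambda-4r/5).$$

Maximizing over $r$, we obtain

$$g(s)^2\le s^2+125\lambda^3\qquad(s\in\mathbb R). \tag{6}$$

Let $z^*=(1,1)$, $z^\circ=(\frac12,\frac12)$ and $\beta=\lambda-4\lambda^2\in[0,\lambda]$. Define

$$F(s,a)=(-\phi(s),0)\ \text{ for } a\le\lambda,\qquad F(z^*)=0,\qquad F(z^\circ)=(-\lambda,\beta).$$

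We claim that $I-2F$ is nonexpansive on this set. Equivalently,

$$\langle Fz-Fz',z-z'\rangle-\|Fz-Fz'\|^2\ge0 \tag{7}$$

for all $z,z'$ in it. There are four cases.

- On the half-plane $a\le\lambda$, the map $I-2F$ is $(s,a)\mapsto(g(s),a)$, which is nonexpansive.
- For $z^*$ and $(s,a)$, the left side of (7) is $\phi(s)(1-s-\phi(s))\ge0$.
- For $z^*$ and $z^\circ$, it is $2\lambda^2-\lambda^2-\beta^2\ge0$.
- For $z^\circ$ and $(s,a)$, writing $\phi=\phi(s)$, it is

$$(\phi-\lambda)(\tfrac12-s)+\beta(\tfrac12-a)-(\phi-\lambda)^2-\beta^2\ \ge\ \phi\,(\tfrac12-s-\phi)+\lambda(s-5\lambda).$$

The last expression is nonnegative if $s\ge5\lambda$. If $s<5\lambda$, then $s+\phi\le5\lambda\le1/4$, so its first term is at least $\phi/4=\lambda(5\lambda-s)$. This proves the claim.

By Lemma 2.1 there is a nonexpansive $G:\mathbb R^2\to\mathbb R^2$ with

$$G(s,a)=(g(s),a)\ \text{ for } a\le\lambda,\qquad Gz^*=z^*,\qquad\|z^\circ-Gz^\circ\|\ge2\lambda. \tag{8}$$

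*Step 2: the second chain and the imitation.* Put

$$b=\frac1{2\sqrt p},\qquad\theta=\frac bp,\qquad q=\Big\lceil\frac{12p^2}{\varepsilon^2}\Big\rceil,\qquad q'=\Big\lceil\frac{4p^3q}{\theta^2}\Big\rceil.$$

Let $\zeta_t=(i_t,j_t)$, $t\in[p]$, be independent and uniform on $[q]\times[q']$. On $Y=(\mathbb R^{q'})^p$, define a nonexpansive map $Z$ by

$$(Zc)_1=2be_{j_1},\qquad(Zc)_{t+1}=(c_t(j_t)-\theta)_+\,e_{j_{t+1}}\quad(t<p).$$

It fixes the point $c^*$ with $c_t^*=(2b-(t-1)\theta)e_{j_t}$, and $\|c^*\|\le1$. We have $c_p^*(j_p)=b+\theta$, and $Zc$ does not depend on $c_p$. Therefore

$$\|Zc-c^*\|^2\le\|c-c^*\|^2-b^2\qquad\text{if } c_p(j_p)\le\theta.$$

Since $b^2\ge128\lambda^3$, inequality (6) gives, for such $c$ and all $s$,

$$g(s)^2+\|Zc-c^*\|^2\le s^2+\|c-c^*\|^2.$$

By Lemma 2.1 there is a nonexpansive $X$ on $\mathbb R\times Y$ with

$$X(s,c)=(g(s),Zc)\ \text{ if } c_p(j_p)\le\theta,\qquad X(0,c^*)=(0,c^*). \tag{9}$$

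*Step 3: the problem.* The unknown is $u=(x_1,\dots,x_p,c)\in(\mathbb R^q)^p\times Y$. Put $u^*=(e_{i_1},\dots,e_{i_p},c^*)$. Give $H$ the Euclidean norm divided by $\sqrt{p+1}$, and let $S_1=I$. All other spaces are Euclidean, and the other operators are of two kinds.

*Links.* Link $0$ has transfer operator $u\mapsto x_1$ and projects onto $\{e_{i_1}\}$. For $1\le t<p$, link $t$ has transfer operator $u\mapsto(x_t,x_{t+1})$ and projects onto

$$Q_t=\{(v,v'):\ \|v\|\le1,\ \|v'\|\le1,\ |v(i_t)-v'(i_{t+1})|\le2\varepsilon\}.$$

*Gates.* For $1\le t<p$ and $i\in[q]$, gate $(t,i)$ has transfer operator $u\mapsto(x_t(i),x_{t+1},c)$. Its nonlinear operator first replaces the argument $(s,v,c)$ by $(s,\hat v,\hat c)$.

- If $i=i_t$, it then applies $G$ to the two coordinates $(s,\hat v(i_{t+1}))$ and applies $Z$ to $\hat c$.
- If $i\ne i_t$, it then applies $X$ to $(s,\hat c)$.

In both cases the remaining coordinates are left unchanged.

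The transfer operators do not depend on $\zeta$, and all the $S_k$ are nonexpansive. By (8) and (9), $u^*$ is a solution, and all its images have norm at most $\sqrt3<R$. The number of operators is $1+p+(p-1)q\le pq\le K^{11}$.

*Step 4: conditions (a) and (b) of Lemma 2.4.* Say that a query finds $\zeta_l$ if one of the following holds.

- For link $l-1$, link $l$ or gate $(l-1,i_{l-1})$, where these exist, the component $v$ submitted in the place of $x_l$ satisfies $|\hat v(i_l)|>\varepsilon$.
- For some gate, the submitted component $c$ satisfies $\hat c_l(j_l)>\theta$.

The conditional probability of this event is at most

$$\frac3{\varepsilon^2q}+\frac{pq}{\theta^2q'}\le\frac1{2p^2},$$

which is (a).

Suppose that a query finds none of $\zeta_t,\dots,\zeta_p$. Then every link $l\ge t$ answers $(\hat v,\hat v')$, because this point lies in $Q_l$. The other links are determined by $i_1,\dots,i_t$.

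In every gate, the components of $Z\hat c$ after the $t$th vanish, so $Z\hat c$ is determined by the query and $j_1,\dots,j_t$. By (8) and (9), every gate answers $(g(s),\hat v,Z\hat c)$, except possibly the gates $(l,i_l)$ with $l<t$. The labels and answers of these exceptional gates are determined by the query and $\zeta_1,\dots,\zeta_t$. This proves (b).

*Step 5: condition (c).* Suppose that $\Gamma(u)\le\varepsilon$ but $(A_ku)_k$ does not find $\zeta_p$. Put $a_t=(\Pi x_t)(i_t)$. The link residuals and the failure to find $\zeta_p$ give

$$\|x_t-\Pi x_t\|\le\varepsilon,\qquad a_1\ge1-\varepsilon,\qquad|a_t-a_{t+1}|\le4\varepsilon,\qquad|a_p|\le\varepsilon. \tag{10}$$

Choose $t$ with $a_t\ge\frac12>a_{t+1}$. Put

$$z=(x_t(i_t),a_{t+1}),\qquad z'=(x_t(i_t),x_{t+1}(i_{t+1})).$$

By (10), $\|z-z^\circ\|\le5\varepsilon$ and $\|z'-z^\circ\|\le6\varepsilon$. By (8), the residual of gate $(t,i_t)$ is at least

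$$\|z'-Gz\|\ge2\lambda-11\varepsilon=3\varepsilon,$$

a contradiction. Lemma 2.4 now gives $\mathcal N_{\rm ne}(m,K)\ge p$.

For projections, take $p=\lfloor K/8\rfloor$ and keep only $S_1$ and the links. There are $p+1\le K$ operators, and (a) and (b) hold as before. Condition (c) holds because (10) would give $1-2\varepsilon\le4(p-1)\varepsilon\le1-4\varepsilon$. □

**Remark 3.2.** Replacing $S_k$ by $(I+S_k)/2$ halves all residuals. Hence the exponent is also $3$ for firmly nonexpansive operators, that is, for resolvents of maximal monotone operators.

The next result shows that the factor $m$ in Theorem 3.2 is necessary.

**Theorem 3.6.** *For all $m\ge2$, $K\ge1$ and $0\le\varrho<1$,*

$$\mathcal N_\varrho(m,K)\ge\Big\lfloor\frac m2\Big\rfloor\Big\lfloor\frac{K^2}{600(1-\varrho)^2}\Big\rfloor.$$

*The bound holds already for Lipschitz operators on finite-dimensional spaces.*

*Proof.* If $S$ is quasinonexpansive, then $I-(I-S)/(1-\varrho)$ is $\varrho$-demicontractive, and its residual is that of $S$ divided by $1-\varrho$. It therefore suffices to treat $\varrho=0$.

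Let $R=1$, $\varepsilon=1/K$, $L=\lfloor m/2\rfloor$, $n=\lfloor K^2/600\rfloor$ and $p=Ln$. We may assume $n\ge1$. Let $\zeta_1,\dots,\zeta_p$ be independent and uniform on $[q]$, where $q=72Lp^3$. For $k\in[L]$ and $0\le t\le p$, put

$$\sigma_{k,t}=\begin{cases}1/(2\sqrt n),&(k-1)n\le t\le kn,\\ 1/(2\sqrt p),&\text{otherwise.}\end{cases}$$

On $(\mathbb R^q)^p$, define $B_kx=(\sigma_{k,t}x_t)_{t=1}^p$ and $(U_ky)_t=y_t+\psi_{k,t}(y)e_{\zeta_t}$, where

$$\psi_{k,t}(y)=\min\big\{(y_{t-1}(\zeta_{t-1})-\sigma_{k,t-1}/3)_+,\ (\sigma_{k,t}-y_t(\zeta_t))_+\big\}.$$

Here $y_0(\zeta_0)$ is to be read as $\sigma_{k,0}$.

The map $U_k$ is $3$-Lipschitz. By induction on $t$, its fixed points are exactly the $y$ with $y_t(\zeta_t)\ge\sigma_{k,t}$ for all $t$. It raises a coordinate only toward this threshold and never beyond it, so it is quasinonexpansive.

Put $x^*=(e_{\zeta_t})_t$. The point $z=B_kx^*$ is fixed by $U_k$ and lies in the unit ball. If $y=U_k\Pi y$, then

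$$\|y-z\|^2\le\|\Pi y-z\|^2\le\|y-z\|^2-\|y-\Pi y\|^2,$$

so $y=\Pi y$. Thus $\operatorname{Fix}(U_k\Pi)=\operatorname{Fix}(U_k)\cap\operatorname{Fix}(\Pi)$, and $U_k\Pi$ is quasinonexpansive.

We use the $2L$ pairs $(B_k,U_k\Pi)$ and $(B_k,\Pi)$. Since $B_1$ is invertible, a change of variables makes the first transfer operator the identity. The point $x^*$ satisfies (2).

Say that a query finds $\zeta_l$ if the point $y$ submitted to some $U_k\Pi$ satisfies $\hat y_l(\zeta_l)>\sigma_{k,l}/3$. The conditional probability is at most $36Lp/q=1/(2p^2)$. If none of $\zeta_t,\dots,\zeta_p$ is found, then $\psi_{k,l}(\hat y)=0$ for all $l>t$. Hence (a) and (b) of Lemma 2.4 hold.

Now let $\Gamma(x)\le\varepsilon$. Then, for every $k$,

$$\|B_kx-U_kB_kx\|\le4\varepsilon<\frac1{6\sqrt n}.$$

Suppose that $t$ is the first index with $x_t(\zeta_t)<2/3$, and choose $k$ with $(k-1)n<t\le kn$. Then $\psi_{k,t}(B_kx)\ge1/(6\sqrt n)$, a contradiction. Hence $x_p(\zeta_p)\ge2/3$, and

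$$(\Pi B_Lx)_p(\zeta_p)\ge\tfrac23\sigma_{L,p}-\varepsilon>\tfrac13\sigma_{L,p}.$$

This is (c), and Lemma 2.4 completes the proof. □

Finally, we let the number of operators be unlimited.

**Theorem 3.7.** *For $K\ge12$,*

$$\lfloor K^2/36\rfloor\le\sup_m\mathcal N_{\rm pr}(m,K)\le\lceil K^2\rceil,\qquad\sup_m\mathcal N_{\rm ne}(m,K)=O(K^5\log K).$$

In particular, the dependence on $m$ in Theorem 3.3 cannot simply be deleted.

*Proof.* Take $R=1$ and $\varepsilon=1/K$.

*Upper bounds.* For each $k$, which we suppress from the notation, start with $h_0=0\in H_k$. At step $t=1,\dots,n$, compute from $h_{t-1}$ two vectors $v_t,g_t$ with $\langle g_t,A_ku^*-v_t\rangle\le0$, as described below. Choose $u_t\in C_0$ with $\langle g_t,A_ku_t-v_t\rangle\le0$ for all $k$. This is possible because $u^*$ qualifies. Put $h_t=g_t+A_ku_t$. Then

$$\|h_t\|^2+\|v_t\|^2\le\|v_t+g_t\|^2+1,\qquad A_ku_t-v_t=h_t-(v_t+g_t). \tag{11}$$

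We return the mean $\bar u$ of the $u_t$, and write $\bar v$ for the mean of the $v_t$.

For projections, take $v_t=S_kh_{t-1}$ and $g_t=h_{t-1}-v_t$. By (11),

$$\|A_k\bar u-\bar v\|=\|h_n\|/n\le1/\sqrt n.$$

Since $\bar v\in\operatorname{Fix}(S_k)$, the choice $n=\lceil K^2\rceil$ suffices.

For nonexpansive operators, put $n=\lceil100K^2\rceil$, $\tau=n^{-3/2}$ and $J=\lceil\tau^{-1}\ln(12n/\tau)\rceil$. Starting from $x_0=h_{t-1}$, iterate $x_{j+1}=\tau h_{t-1}+(1-\tau)S_kx_j$, and take

$$v_t=x_J,\qquad g_t=\frac{1-\tau}\tau(v_t-S_kv_t).$$

The required inequality for $u^*$ follows from (3). The iteration is a contraction with factor $1-\tau$, and $\|x_1-x_0\|\le2(\|h_{t-1}\|+1)$. Hence, if $\|h_{t-1}\|\le2\sqrt n$,

$$\|h_{t-1}-v_t-g_t\|=\frac{\|x_{J+1}-x_J\|}\tau\le\frac{6\sqrt n\,e^{-\tau J}}\tau\le\frac1{2\sqrt n}.$$

Induction using (11) gives $\|h_t\|^2+\sum_{s\le t}\|v_s\|^2\le4t$ for $t\le n$. Consequently,

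$$\|g_t\|\le3\sqrt n,\qquad\|v_t-S_kv_t\|\le\frac6n,\qquad\|A_k\bar u-\bar v\|\le\frac5{2\sqrt n}.$$

Lemma 2.3 with $\eta=6/n$ and $B=2$ gives $\|\bar v-S_k\bar v\|\le5/\sqrt n$. Thus $\Gamma(\bar u)\le10/\sqrt n\le\varepsilon$ after $n(J+1)=O(K^5\log K)$ rounds.

*Lower bound.* Let $p=\lfloor K^2/36\rfloor$ and $\eta=1/(4(p+1))$. Choose integers $q_p,\dots,q_1$, in this order, with

$$q_l\ge2p^2\eta^{-2}\prod_{r>l}q_r.$$

Let $\zeta$ be a uniform word in $\mathcal W=\prod_l[q_l]$, and write $\zeta|t=(\zeta_1,\dots,\zeta_t)$. Take $H=\mathbb R^{\mathcal W}$ and $S_1=\Pi$. Let $A_2u=\sum_\pi u(\pi)$, and let $S_2$ project onto $\{1\}$.

Let $P$ be the set of odd positions or the set of even positions in $[p]$. For both choices of $P$ and every $\sigma\in\prod_{t\in P}[q_t]$, we add one operator. A word of length at most $p$ *agrees with* $\sigma$ if its letters at positions in $P$ are those of $\sigma$. Define $A_\sigma u=(y_t)_{t\in P}$, where $y_t$ is indexed by the words $w$ of length $t-1$ that agree with $\sigma$, and

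$$y_t(w)=\sum_{\pi:\ \pi|(t-1)=w,\ \pi_t\ne\sigma_t}u(\pi).$$

Let $S_\sigma$ project onto the product set defined by these constraints:

- $\|y_t\|\le1$ for all $t\in P$;
- $y_t(\zeta|(t-1))\le\eta$ for those $t\in P$ for which $\zeta|t$ agrees with $\sigma$.

The vector $A_\sigma e_\zeta$ is zero or a standard basis vector. In the latter case it lies in the component of the first disagreement, where the second constraint is absent. Thus $u^*=e_\zeta$ satisfies (2).

For $l<p$, say that a query finds $\zeta_l$ if the point submitted to some $S_\sigma$ satisfies $(\Pi y_{l+1})(\zeta|l)>\eta$, where $l+1\in P$ and $\zeta|(l-1)$ agrees with $\sigma$. There are at most $\prod_{r>l}q_r$ such $\sigma$. Say that a query finds $\zeta_p$ if the point $y$ submitted to $S_1$ satisfies $\hat y(\zeta)>\eta$.

The choice of the $q_l$ gives (a) of Lemma 2.4. If none of $\zeta_t,\dots,\zeta_p$ is found, then every $S_\sigma$ answers $\Pi y_r$ in each component $r>t$. Its other components are determined by the query and $\zeta|t$. This gives (b).

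Suppose that $\Gamma(u)\le\varepsilon$ and $\hat u(\zeta)\le\eta$, so that $u(\zeta)\le\eta+\varepsilon$. Classify all other words by their first difference from $\zeta$. The two operators whose labels $\sigma$ agree with $\zeta$ then give

$$1-\varepsilon\le\sum_\pi u(\pi)=u(\zeta)+\sum_{t=1}^py_t(\zeta|(t-1))\le(p+1)\eta+\varepsilon+2\sqrt p\,\varepsilon.$$

This implies $3/4\le4\sqrt p\,\varepsilon\le2/3$, a contradiction. Hence (c) holds, and Lemma 2.4 applies. □

## 4. Conclusion

Under assumption (2), the number of parallel evaluation rounds for problem (1) can be made independent of the transfer operators. For demicontractive operators, the worst-case count is of order $mK^2/(1-\varrho)^2$ for large $K$. For projections and nonexpansive operators, the dependence on $m$ is at most logarithmic. When $m$ is a sufficiently large fixed power of $K$, their optimal exponents of $K$ are $1$ and $3$.

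We have not determined the exact factors in $m$ for these two classes. For nonexpansive operators, the exponent also remains open when $m<K^{11}$ or $m$ is unlimited. Our lower bounds do not address the total number of evaluations made by sequential methods.
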